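\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\load}{\mathit{load}}

\title{Timed Network Games with Drifting Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a timed network game, selfish players travel through a network whose edges are guarded by clocks. They pay for the time they spend in vertices, at a rate that depends on how many players are there simultaneously. Avni, Guha, and Kupferman proved that every such game has a pure Nash equilibrium. In their model each player carries her own clocks, and all clocks run at exactly the same speed. We ask whether equilibria survive when each player's clocks run at a constant speed of their own.

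The game still has an exact potential, and best responses still exist. Nevertheless, the answer is negative. We give a seven-player congestion game that, for specially constructed irrational speeds arbitrarily close to $1$, has no pure, mixed, or correlated equilibrium. The game uses vertices that cost nothing to a lone visitor. On the positive side, we prove that a pure equilibrium exists for \emph{all} speeds in \emph{sporadic} games, where a player with a bounded budget enters and leaves priced vertices during only boundedly many time units. These include all games with a deadline or with positive latencies, and also games with unbounded waiting in which neither the potential nor the social cost has a minimum.
\end{abstract}

\section{Introduction}

In a network game, each player chooses a path in a graph, and the price of a resource depends on its \emph{load}, which is the number of its users \cite{Ros73,AD+08}. Load lowers the price in \emph{cost-sharing} games and raises it in \emph{congestion} games. \emph{Timed network games} (TNGs), due to Avni, Guha, and Kupferman \cite{AGK17,AGK18,AGK23}, count only users who are present simultaneously. The network is a timed automaton \cite{AD94}, a strategy is a timed path, and the players pay for their stays in vertices.

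The central theorem of \cite{AGK18} is that every TNG has a pure Nash equilibrium (NE). Its proof shows that if the other players move at integer times, then so does some best response. Each improvement therefore lowers a potential function by at least a fixed amount. For this argument the players must agree on what an integer time is. Yet each player checks the guards against her own copy of the clocks, and the clocks of independent agents do not run at exactly the same speed.

We study the simplest form of disagreement. One time unit on the clocks of Player~$i$ lasts $p_i$ units of real time, where the \emph{pace} $p_i>0$ is constant and known to all. Does every TNG have an NE for every choice of paces? The following variant of the gateway game of \cite{AGK18} shows why a new argument is needed.

\begin{example}\label{ex:gate}
Each of two players waits in her source, at no cost, for a whole number of her own time units. She then spends one such unit in a vertex $v$, spends one in a vertex $v'$, and reaches her target. Each of $v$ and $v'$ costs $1$ per unit of real time, split equally among its visitors.

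Let the paces be $1$ and $\sqrt2$. The players pass from $v$ to $v'$ at times $n$ and $m\sqrt2$, for positive integers $n$ and $m$ of their choice. Put $d=|n-m\sqrt2|$. They are together for at most $2-\min(d,1)$ time units, with equality when $d\le\sqrt2-1$. Since $d$ can be arbitrarily small but is never $0$, there is no social optimum, and the potential has no minimum. Still, $(n,m)=(7,5)$ is an NE, because a better match requires both players to change their choices. \qed
\end{example}

Let us place the question among earlier works. The extensions of network games in \cite{BMSS20,GMS22} let strategies react to the other players, but keep one discrete time line for everybody. Imperfect clocks have been studied extensively for timed automata. Puri \cite{Pur00} showed that an arbitrarily small drift can change the set of reachable states, and Miller \cite{Mil00} showed that irrational constants make reachability undecidable. Closest to our model are the distributed timed automata of Akshay et al.\ \cite{ABG+08}, where each process has its own local time. Priced timed games with perturbed delays are studied in \cite{BMS13,GKMT15}. These works concern reachability, languages, and zero-sum values. We know of no work on equilibria of TNGs under drift.

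We first observe that much of the structure of TNGs is preserved (Theorem~\ref{thm:basic}). For all paces, the game has an exact potential, best responses exist, and so do approximate equilibria. When the ratios of the paces are rational, the argument of \cite{AGK18} gives an exact NE.

We then explain Example~\ref{ex:gate}. We define the class of \emph{sporadic} TNGs, which contains that example as well as all TNGs with a deadline or with positive latencies. We prove that a sporadic TNG has an NE for all paces, with potential as close to the infimum as we wish (Theorem~\ref{thm:exist}). The proof makes no assumption on the arithmetic of the paces. It finds, by the pigeonhole principle, a set of profiles in which the minimal potential cannot be improved by one more deviation.

Our main result is that, in general, the answer is negative (Theorem~\ref{thm:none}). We construct one congestion TNG with seven players such that every neighborhood of $(1,\ldots,1)$ contains continuum many pace vectors for which the game has no equilibrium, even a mixed or a correlated one. The players keep postponing their arrival, for gains whose sum is finite. The paces are special: they are given by lacunary series whose good rational approximations alternate between two teams of players. This alternation is borrowed from Khintchine's construction of singular systems in Diophantine approximation \cite{Khi26}. As in the congestion example of \cite[Section~6]{AGK18}, some vertices cost nothing at load $1$ and have a positive cost at higher loads.

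\section{Preliminaries}

\subsection{Timed network games}

We follow \cite{AGK18}. A TNG is a tuple $\T=\langle k,C,V,E,\{\ell_v\}_{v\in V},\langle s_i,u_i\rangle_{i\in[k]}\rangle$, where $[k]=\{1,\ldots,k\}$ is the set of players and $C$, $V$, and $E$ are finite sets of clocks, vertices, and directed edges. Each edge has a set of clocks that it resets, and a \emph{guard}. A guard is a conjunction of constraints $x\sim c$ with $x\in C$, ${\sim}\in\{\le,=,\ge\}$, and $c\in\Nat$. We write $\chi$ for the largest constant in a guard.

The \emph{latency function} $\ell_v:[k]\to\Q_{\ge0}$ gives the price per time unit of staying in $v$ under each load. The game is a \emph{congestion} game if every $\ell_v$ is non-decreasing, and a \emph{cost-sharing} game if $\ell_v(m)=\ell_v(1)/m$ for all $v$ and $m$. We call $v$ \emph{free} if $\ell_v$ is identically $0$, and \emph{priced} otherwise.

A \emph{strategy} of Player~$i$ is a finite path from $s_i$ to $u_i$, together with times $0=\tau_0\le\tau_1\le\cdots\le\tau_n$, where $\tau_b$ is the time at which its $b$-th edge is crossed. The timed path must be \emph{legal}: for each constraint $x\sim c$ on edge $b$,
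\begin{equation}\label{eq:guard}
\tau_b-\tau_a\sim c,
\end{equation}
where $a$ is the last edge before $b$ that resets $x$. The start of the path, $a=0$, counts as a reset of all clocks. At time $\tau_n$ the player \emph{arrives} and leaves the game. Every player is assumed to have a strategy. A \emph{profile} $P$ consists of one strategy per player, and $P[i\leftarrow\pi]$ is the result of giving Player~$i$ the strategy $\pi$ instead.

A \emph{retiming} is a non-decreasing map $h:\R\to\R$ with $h(0)=0$ and $h(\tau+1)=h(\tau)+1$. Applying a retiming to both $\tau_a$ and $\tau_b$ preserves \eqref{eq:guard}. This is the fact behind digitization \cite{HMP92}.

\subsection{Drifting clocks}

A \emph{pace vector} is a vector $p\in\R_{>0}^k$. The game $\T(p)$ has the same strategies as $\T$, but the times $\tau_b$ are now \emph{local times}: Player~$i$ crosses edge $b$ at \emph{real time} $p_i\tau_b$. Let $\load_P(v,t)$ be the number of players in $v$ at real time $t$. If Player~$i$ is in $v_i(t)$ at real time $t$, then
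\[
\cost_i(P)=\int_0^{p_i\tau_n}\ell_{v_i(t)}\bigl(\load_P(v_i(t),t)\bigr)\,dt .
\]
The model of \cite{AGK18} is $\T(1,\ldots,1)$. Charging Player~$i$ per unit of local time would divide her cost by $p_i$ and leave the equilibria unchanged.

The \emph{trace} of a strategy maps each time to the vertex that the player occupies after all edges crossed by then, or to $\bot$ if this vertex is free or she has arrived. Costs depend only on traces. A \emph{switch} is a positive time at which the trace changes. A \emph{slot} of a player is an interval $[n,n+1]$ of her local time, with $n\in\Nat$. We identify local times and slots with the corresponding real times and intervals.

\subsection{Stability}

A profile $P$ is an \emph{$\eta$-NE} if $\cost_i(P[i\leftarrow\pi])\ge\cost_i(P)-\eta$ for all $i$ and $\pi$. It is an \emph{NE} if this holds for $\eta=0$. A \emph{best response} of Player~$i$ to $P$ is a strategy $\pi$ that minimizes $\cost_i(P[i\leftarrow\pi])$.

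The set of profiles is a countable union of polyhedra, so it has a natural Borel structure. A \emph{correlated equilibrium} is a probability distribution on profiles under which no player can lower her expected cost by applying a measurable map to her own strategy. Pure and mixed Nash equilibria are special cases.

\section{Potential and Best Responses}

In this section we collect the properties of TNGs that drift does not affect. The arguments are adapted from \cite{AGK18,BBBR07,MS96}. The timed version of Rosenthal's potential \cite{Ros73,AGK18} is
\[
\Psi(P)=\int_0^\infty\sum_{v\in V}\ \sum_{m=1}^{\load_P(v,t)}\ell_v(m)\,dt .
\]
We write $\Psi^*$ for its infimum over all profiles.

\begin{theorem}\label{thm:basic}
For every TNG $\T$ and pace vector $p$, the following hold in $\T(p)$.
\begin{enumerate}
\item A deviation changes $\Psi$ and the cost of the deviating player by the same amount. Hence an $\eta$-NE exists for every $\eta>0$.
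\item Every player has a best response to every profile.
\item If all ratios $p_i/p_j$ are rational, then an NE exists.
\end{enumerate}
\end{theorem}

\begin{proof}
The difference $\Psi(P)-\cost_i(P)$ is the potential of the other players alone, so it does not depend on the strategy of Player~$i$. Thus every profile with potential at most $\Psi^*+\eta$ is an $\eta$-NE.

For the second claim, let $Y$ consist of $0$ and the real times at which the other players cross edges, and let $G=Y+p_i\Z$. Take a strategy of Player~$i$. Let its real crossing times vary, subject to their order and the guards, while each stays in the same closed interval between consecutive points of $G$. The cost is affine on this polytope, so it is minimized at a vertex. At a vertex, each time is linked to a point of $G$ by tight constraints, and hence lies in $G$. So it suffices to consider strategies with all times in $G$. The gaps of $G$ have finitely many lengths, so the costs of these strategies are sums of terms from a fixed finite set of non-negative reals. Only finitely many such sums lie below any bound, and the minimum is attained.

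For the third claim, choose $\lambda>0$ with all $p_i\in\lambda\Nat$. By the retiming $\tau\mapsto\lfloor\tau\rfloor$, some profile has all its real times in $\lambda\Z$. The best responses found above preserve this property. On such profiles $\Psi$ takes its values in a set of the form $\lambda'\Nat$, so a sequence of improving best responses of this kind ends in an NE.
\end{proof}

\section{Existence of a Nash Equilibrium in Sporadic Games}

In this section we prove existence, for arbitrary paces, in games where the players may wait for as long as they like but are seldom active. The \emph{floor cost} of a strategy is the sum, over its stays, of the local duration of the stay times the minimal latency $\min_m\ell_v(m)$ of its vertex $v$.

\begin{definition}\label{def:sporadic}
A TNG is \emph{sporadic} if for every $K$ there is an $N$ such that the switches of each strategy with floor cost at most $K$ are covered by $N$ slots.
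\end{definition}

The definition does not involve the paces. It bounds neither the number of switches in a slot nor the distance between the slots. A TNG is sporadic if all its strategies end by a fixed deadline. It is sporadic if all latencies are positive, since then the floor cost bounds the duration. It is also sporadic if no priced vertex lies on a simple cycle other than a self-loop, since then a strategy has at most $2|V|$ switches. The last case covers Example~\ref{ex:gate}.

The proof proceeds as follows. We take a profile of almost minimal potential, and minimize the potential among the profiles whose switches stay within distance $R$ of its active slots. We show that one deviation needs to increase $R$ by only a constant. We also show that, over a long range of radii, these minima can take only a few values. So two consecutive minima coincide, and this yields an NE.

Fix a sporadic TNG $\T$ and a pace vector $p$. By scaling, assume that all latencies are integers. In this section, a \emph{constant} depends only on $\T$ and $p$, and \emph{bounded} means at most a constant. Call $P$ \emph{cheap} if $\Psi(P)\le\Psi^*+1$. The floor cost of Player~$i$ in $P$ is at most $\cost_i(P)/p_i\le\Psi(P)/p_i$. Hence there is a constant $N$ such that, in every cheap profile, the switches of each player are covered by $N$ of her slots. We choose such slots and call them \emph{active}.

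\begin{lemma}\label{lem:local}
There is a constant $B\in\Nat$ with the following property. For every cheap profile $P$ and every $i\in[k]$, Player~$i$ has a strategy $\pi$ such that $\cost_i(P[i\leftarrow\pi])\le\cost_i(P)$, and every switch of $\pi$ is within real distance $B$ of $0$ or of a switch of another player.
\end{lemma}

\begin{proof}
We work in the local time of Player~$i$. A \emph{rest} is an interval $[n_1,n_2]$ with integer endpoints that ends by her arrival and has none of her switches in its interior. Put
\[
\Gamma=|V|\cdot\bigl((2|C|+1)(\chi+1)+1\bigr)^{|C|},\qquad L=\Gamma!,\qquad \Lambda=\Gamma^2L+2,
\]
and call a rest \emph{long} if its length is at least $\Lambda$. We claim that a long rest can be shortened by $L$, and also lengthened by $L$, while the trace keeps its value in the rest and the remainder of the strategy is only shifted.

Let $F$ consist of $0$ and, for each clock, the fractional parts of the times of its last reset at or before $n_1$ and of its last reset strictly before $n_2$. Let $h$ be the retiming that rounds down to $F+\Z$. Apply $h$ only to the edges crossed in $(n_1,n_2)$. This preserves the order of the edges and the trace. It also preserves each constraint \eqref{eq:guard}. If both edges are in $(n_1,n_2)$, we have applied a retiming to both. If only $b$ is, the same is true, because $h$ fixes $\tau_a$. If only $a$ is, then $h$ again fixes $\tau_a$, and neither edge moves.

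Now consider the configuration, namely the vertex and the clock values, at each integer time in $(n_1,n_2)$, after the edges crossed at that time. We identify all clock values above $\chi$. Since $|F|\le2|C|+1$, there are at most $\Gamma$ configurations. So each block of $\Gamma$ consecutive slots inside $(n_1,n_2)$ contains a loop of integer length between $1$ and $\Gamma$, which can be repeated or deleted. Its length divides $L$, so repeating it lengthens the rest by $L$. A long rest contains $\Gamma L$ non-overlapping blocks, and hence $L$ non-overlapping loops of one length $l$. Deleting $L/l$ of them shortens the rest by $L$. This proves the claim.

Time $0$ and the switches of the other players cut time into \emph{phases}. Within a phase, the rate that Player~$i$ pays depends only on the value of her trace. Consider the part of a phase that precedes her arrival. It consists of at most $N$ active slots, at most two incomplete slots, and at most $N+1$ rests.

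Suppose that the phase ends by her arrival and has long rests. Choose a long rest with the lowest rate. Shorten the other rests until none of them is long, and lengthen the chosen one by the same total. If instead she arrives before the phase ends, shorten all rests until none is long. These changes do not increase her cost, and do not affect her trace in other phases. Afterwards, every switch is within local distance $N+2+(N+1)\Lambda$ of an endpoint of its phase.
\end{proof}

A \emph{base} is a set $X\subseteq\R_{\ge0}$ with $0\in X$ and $|X|\le kN+1$. For $R\in\Nat$, let $\PP(X,R)$ be the set of cheap profiles all of whose switches are within real distance $R$ of $X$. The next lemma separates the influence of $X$ on the minimal potential from the influence of $R$.

\begin{lemma}\label{lem:values}
There are a constant $\kappa\in\Nat$, finite sets $D_0\subseteq D_1\subseteq\cdots$ of reals, and, for each base $X$, a set $A_X$ of at most $\kappa$ reals, with the following property. If $\PP(X,R)$ is not empty, then $\Psi$ attains a minimum on it, and this minimum belongs to $A_X+D_R$.
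\end{lemma}

\begin{proof}
The set $A_X+D_R$ will be finite. So it suffices to transform an arbitrary $P\in\PP(X,R)$, within $\PP(X,R)$ and without increasing the potential, into a profile whose potential is in this set.

\smallskip\noindent\emph{Step 1: bounding the number of switches.}
Let $W$ be the union, in real time, of the active slots of all players. Only boundedly many slots of Player~$i$ meet $W$. Let $F_i$ consist of $0$ and, for each endpoint of these slots and each clock, the fractional part of the local time of her last reset of this clock strictly before this endpoint, if there is one. Let $Z$ be the set of points of $W$ that belong to some $p_i(F_i+\Z)$ or have the form $x\pm R$ with $x\in X$. The size of $Z$ is bounded, and $Z$ cuts $W$ into closed intervals, which we call \emph{cells}.

In each cell, among the interior times at which no edge is crossed, choose one that minimizes the integrand of $\Psi$. For all players, move the earlier crossings in the cell to its left end, and the later ones to its right end. The potential does not increase.

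To see that the paths remain legal, consider a constraint \eqref{eq:guard} of Player~$i$ in which $a$ or $b$ is crossed during $W$. Suppose first that $\lfloor\tau_a\rfloor=\lfloor\tau_b\rfloor$. The difference $\tau_b-\tau_a$ was in $[0,1)$. It stays in $[0,1]$, and it stays $0$ if it was $0$, so the constraint is preserved. Otherwise, $a$ is the last reset of the tested clock strictly before $\lfloor\tau_a\rfloor+1$, and also strictly before $\lfloor\tau_b\rfloor$. One of these two integers is an endpoint of a slot that meets $W$, so $\tau_a\in F_i+\Z$. Thus neither $\tau_a$ nor $\tau_a+c$ is interior to a cell. It follows that $\tau_a$ does not move, that $\tau_b$ does not move across $\tau_a+c$, and that $\tau_b$ does not move at all if it equals $\tau_a+c$.

All switches now lie in $Z$. A cell either lies within distance $R$ of $X$, or has all its interior at a greater distance. In the latter case the traces were constant in its interior, and they have not changed there. Nor have they changed outside $W$. So the new profile is in $\PP(X,R)$, and the players have at most $M$ switches in total, for a constant $M$.

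\smallskip\noindent\emph{Step 2: moving to a vertex.}
Let $t_1,t_2,\ldots$ be the real times of these switches, and choose $x_a\in X$ with $|t_a-x_a|\le R$. Put $t_0=x_0=0$. Consider the polytope of vectors $t'$ with $t'_0=0$ and
\begin{enumerate}
\item[(i)] $t'_a\le t'_b$ whenever $t_a\le t_b$;
\item[(ii)] $x_a-R\le t'_a\le x_a+R$;
\item[(iii)] $t'_a-t'_b\le p_i\lceil(t_a-t_b)/p_i\rceil$ whenever each of $a$ and $b$ is $0$ or a switch of Player~$i$.
\end{enumerate}
It contains $t$. For each $t'$ in it, (iii) says that the map $t_a/p_i+n\mapsto t'_a/p_i+n$ is well defined and non-decreasing, where $n\in\Z$ and $a$ is $0$ or a switch of Player~$i$. Linear interpolation extends this map to a retiming, which we apply to her strategy.

By (i), the resulting profile goes through the same sequence of tuples of trace values as before, some of them possibly for no time. Its potential is therefore $\sum_a c_at'_a$, where the $c_a$ are integers that do not depend on $t'$. They satisfy $|c_a|\le\bar c$, where the constant $\bar c\in\Nat$ bounds the integrand of $\Psi$. Let $t'$ be a vertex that minimizes this sum. By (ii), its profile is in $\PP(X,R)$.

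At a vertex, each index is connected to $0$ by a path of at most $M$ tight constraints. So the potential is a signed sum of at most $J=\bar cM^2$ of the bounds that appear in (i)--(iii). Each of these bounds belongs to $G_X+E_R$, where
\begin{align*}
G_X&=X\cup\{p_i\lceil(x-x')/p_i\rceil: x,x'\in X,\ i\in[k]\},\\
E_R&=\{j\in\Z:|j|\le R\}\cup\{jp_i: j\in\Z,\ |j|\le2R/p_i+1,\ i\in[k]\}.
\end{align*}
Both sets contain $0$, and $E_R=-E_R$. Let $A_X$ be the set of sums of $J$ elements of $G_X\cup-G_X$, and let $D_R$ be the set of sums of $J$ elements of $E_R$. Since $|G_X|$ is bounded, so is $|A_X|$.
\end{proof}

We are ready to combine the two lemmas. The order of the choices matters: the radii are fixed before the base.

\begin{theorem}\label{thm:exist}
For every sporadic TNG $\T$, pace vector $p$, and $\eta>0$, the game $\T(p)$ has an NE with potential less than $\Psi^*+\eta$.
\end{theorem}

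\begin{proof}
For $0\le j\le\kappa$, let $R_j=\lceil\max_ip_i\rceil+jB$. Choose $0<\gamma\le\min(\eta,1)$ so that distinct elements of $D_{R_\kappa}$ are at distance at least $\gamma$. Take a profile $P_0$ with $\Psi(P_0)<\Psi^*+\gamma$. Let $X$ consist of $0$ and the left endpoints, in real time, of its active slots. Then $P_0\in\PP(X,R_0)$.

Let $f_j$ be the minimum of $\Psi$ on $\PP(X,R_j)$. We have
\[
\Psi^*+\gamma>f_0\ge f_1\ge\cdots\ge f_\kappa\ge\Psi^*.
\]
By Lemma~\ref{lem:values}, these $\kappa+1$ numbers lie in $A_X+D_{R_\kappa}$, so two of them lie in the same translate of $D_{R_\kappa}$. They differ by less than $\gamma$, and hence are equal. Therefore $f_j=f_{j+1}$ for some $j<\kappa$.

Let $P\in\PP(X,R_j)$ have potential $f_j$, and suppose that some player has a beneficial deviation from $P$. The profile it leads to is cheap. By Lemma~\ref{lem:local}, she also has a beneficial deviation that leads to a profile in $\PP(X,R_{j+1})$. Its potential is less than $f_j=f_{j+1}$, a contradiction. So $P$ is an NE.
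\end{proof}

The theorem also gives an NE, for all paces, in the games of \cite{AGK17}, where no clock is ever reset. There, all edges crossed after local time $\chi+1$ can be crossed at time $\chi+1$ instead, at no extra cost to the player. So we may impose this deadline.

The bound on the potential preserves the known bound on the price of stability. In a cost-sharing game, the social cost $\cost(P)=\sum_i\cost_i(P)$ satisfies $\cost(P)\le\Psi(P)\le H_k\cdot\cost(P)$, where $H_k=1+\frac12+\cdots+\frac1k$ \cite{AD+08}. This gives the following.

\begin{corollary}
In a sporadic cost-sharing TNG with arbitrary paces, the infimum of the social cost over the NEs is at most $H_k$ times its infimum over all profiles.
\end{corollary}

\section{A Game with No Equilibrium}

In this section we show that Theorem~\ref{thm:exist} does not extend to all TNGs.

\begin{theorem}\label{thm:none}
There is a seven-player congestion TNG $\T$ such that every neighborhood of $(1,\ldots,1)$ contains continuum many pace vectors $p$ for which $\T(p)$ has no correlated equilibrium. In particular, for these paces it has no pure and no mixed NE.
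\end{theorem}

The idea is as follows. Some players emit periodic ticks. Another player, the \emph{surveyor}, selects a tick of a \emph{ruler} and a later tick of a \emph{runner}, and pays for the distance between them modulo $4$. Over a long stretch of time, the ticks of the ruler almost form a lattice modulo $4$, and the ticks of the runner approach this lattice at a slow and steady rate. So the surveyor always gains by waiting for one more tick. Before the runner reaches the lattice, a second team offers a much smaller distance, and the two teams go on relieving each other forever.

Two further devices are needed. An \emph{anchor} gives the runner her initial distance from the lattice. A very short \emph{pulse} of the surveyor gives the ticking players a strict incentive to tick a little longer than she needs, which leaves her room for the next postponement.

\subsection{The game}

Players $1,2,3$ form one \emph{team} and Players $4,5,6$ form the other. In this order, the members of a team are its anchor, runner, and ruler. Player~$7$ is the surveyor.

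The \emph{shared} vertices are $w$ and $a_i,b_i$, for $i\in[6]$. Each has latency $0$ at load $1$. At all higher loads, the latency is $1$ for $w$. For $a_i$ and $b_i$ it is $20$ if Player~$i$ is an anchor, and $3$ otherwise. There is also a \emph{toll} vertex with constant latency $1$. All other vertices are free, and the players are in free vertices whenever nothing else is specified.

Player~$i$ \emph{ticks} at local time $\tau$ if she is in $a_i$ during $[\tau-2,\tau]$ and in $b_i$ during $[\tau,\tau+2]$. Another player \emph{probes} Player~$i$ at her own local time $\tau$ if she is in $b_i$ during $[\tau-1,\tau]$ and in $a_i$ during $[\tau,\tau+1]$. A player \emph{parks} by staying in $w$ for $40$ local time units. The strategies, in local time, are the following.
\begin{itemize}
\item An anchor ticks once, at time $4$.
\item A ruler chooses an integer $M\ge1$, ticks at times $4,8,\ldots,4M$, and then parks at once.
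\item A runner chooses $\tau\in[3,5]$ and an integer $M\ge1$. She probes her anchor at time $\tau$, ticks at times $\tau+4,\ldots,\tau+4M$, and then parks at once.
\item The surveyor chooses a team, a number $y\in[0,1]$, and times $r_1,r_2,r_3,t$ with
\begin{gather*}
r_1\ge7,\qquad r_2\ge r_1+3,\qquad r_3\ge r_2+3,\qquad t\ge\max(r_3+40,\,64),\\
r_3\equiv r_1,\qquad r_2\equiv y,\qquad t\equiv0\pmod 4.
\end{gather*}
She is in the toll vertex during $[4,4+y]$. She probes the ruler of the team at times $r_1$ and $r_2$, and its runner at time $r_3$. She spends the rest of $[6,t]$ in $w$. Finally, she is in $w$ during $[t+8,t+8+y]$; this is her pulse.
\end{itemize}

\begin{lemma}\label{lem:network}
There is a congestion TNG whose strategies have exactly these traces.
\end{lemma}

\begin{proof}
First give each player a network of her own, in which shared vertices may have several copies. It is a chain of the listed stays, with a cycle for repeated ticks and a branch for the choice of a team. The durations and inequalities are ordinary guards. For the congruences, the surveyor starts three clocks, at times $0$, $4+y$, and $r_1$. Self-loops at all her vertices let her reset each of them when it equals $4$. Testing that such a clock equals $4$ then enforces a congruence modulo $4$. In particular, the pulse ends at the unique time in $[t+8,t+9]$ that is congruent to $y$.

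In these networks, at least $2$ local time units pass before a player first enters a copy of a shared vertex. At least $2$ also pass between her leaving a copy and her next entry to a copy of the same vertex. For each copy $g$, add a clock $z_g$, reset it on the edges that enter $g$, and add the guard $z_g\le1$ to all edges that leave $g$, including self-loops. Add also a self-loop at $g$ with this guard that resets $z_g$.

Now merge all copies of each shared vertex. When a player enters the merged vertex as copy $g$, her clocks for all its other copies are at least $2$, and she cannot reset them during this stay. So she can use only the edges of $g$. The new self-loop lets her use them at the same times as before.
\end{proof}

\subsection{The paces}

Choose integers $e_1\ge20$ and $e_{i+1}\ge20e_i$, for example $e_i=20^i$. Put $N_0=1$. For $i\ge1$, let $N_i$ be $3^{e_i}$, $2^{e_i}$, or $6^{e_i}$, according as $i$ is $1$, $2$, or $0$ modulo $3$. Then $N_1>10^9$ and $N_{i+1}\ge N_i^7$. Define
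\[
\varepsilon_i=\sum_{l\ge0}\frac1{N_{i+6l}}\quad(i\ge1),
\qquad\qquad
S_i=\sum_{\substack{1\le l\le i\\ l\equiv i\ (\mathrm{mod}\ 6)}}\frac1{N_l}.
\]
We have $1/N_i<\varepsilon_i<2/N_i$, and $S_i=0$ for $i\le0$. For $i\ge1$, the integer $N_iS_i$ is $1$ modulo every prime factor of $N_i$, so the reduced denominator of $S_i$ is $N_i$. The paces are
\[
p_i=1+\varepsilon_i\ \text{ for anchors and rulers},\qquad
p_i=1-\varepsilon_i\ \text{ for runners},\qquad p_7=1.
\]
Different sequences $(e_i)$ give different pace vectors, and taking $e_1$ large puts them in any given neighborhood of $(1,\ldots,1)$. From now on all times are real times.

A ruler or a runner behaves \emph{ideally} if she ticks forever and, in the case of a runner, her probe is exactly at the tick of her anchor. Such a probe costs nothing. Ideal behavior is not a strategy, but it becomes one when the player parks after $M$ ticks.

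A \emph{level} is a number $j\in\{0,3,6,\ldots\}$. The \emph{team of level $j$} consists of Players $j+4$, $j+5$, and $j+6$, taken modulo $6$, so the two teams alternate. The paces of its anchor, runner, and ruler can be written as
\[
1+S_{j-2}+\varepsilon_{j+4},\qquad 1-S_{j-1}-\varepsilon_{j+5},\qquad 1+S_j+\varepsilon_{j+6}.
\]
Let $\alpha_j(n)$ be the time of the $n$-th ideal tick of its ruler, and let $\beta_j(m)$ be the time of the $m$-th ideal tick of its runner. Modulo $1$, we have
\begin{align}
\alpha_j(n)/4&\equiv nS_j+n\varepsilon_{j+6},\label{eq:alpha}\\
\beta_j(m)/4&\equiv(S_{j-2}-mS_{j-1})+(\varepsilon_{j+4}-m\varepsilon_{j+5}).\label{eq:beta}
\end{align}
The numbers $S_{j-2}$, $S_{j-1}$, and $S_j$ are multiples of $1/N_j$. For $j\ge3$, the reduced denominator of $S_{j-2}-mS_{j-1}$ is divisible by $3$, and it divides $N_{j-2}N_{j-1}<N_j$. Put
\[
g_j(m,n)=\varepsilon_{j+4}-m\varepsilon_{j+5}-n\varepsilon_{j+6},
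\qquad
F_j(m)=12(\varepsilon_{j+4}-m\varepsilon_{j+5}).
\]
For $1\le m,n\le2N_{j+3}$, the growth of the $N_i$ gives
\begin{equation}\label{eq:scales}
0<g_j(m,n)<\varepsilon_{j+4}
\qquad\text{and}\qquad
100\,n\,\varepsilon_{j+6}<\varepsilon_{j+5}<\varepsilon_{j+4}<\frac1{100N_{j+3}}.
\end{equation}

\subsection{The deviations}

We first show that the rulers and the runners want to outlast the surveyor. Let $\pi$ be a strategy of the surveyor, with parameters $y,r_1,r_2,r_3,t$. If Player~$i$ is a ruler or a runner, let $I_i(\pi)$ be the cost of her ideal behavior against $\pi$. This cost comes from at most two probes, so $I_i(\pi)\le12$. In a fixed profile in which the surveyor plays $\pi$, Player~$i$ pays exactly $I_i(\pi)$ by parking after $M$ ideal ticks, for all large enough $M$.

We say that Player~$i$ is \emph{clear of $\pi$} if her ticks are at the ideal times and she starts parking no earlier than $t$, and no earlier than $t+8$ when $y>0$.

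\begin{lemma}\label{lem:clear}
Let $P$ be a profile in which the surveyor plays $\pi$, and let Player~$i$ be a ruler or a runner. Then $\cost_i(P)\ge I_i(\pi)$, and equality implies that she is clear of $\pi$.
\end{lemma}

\begin{proof}
Suppose that she starts parking at time $s$. Then $s>5$, and she is in $w$ throughout $[s,s+39]$. If $s<r_3+1$, then at least $38$ time units of this interval lie in $[6,t]$. The probes take only $6$ of them, so $\cost_i(P)\ge32>I_i(\pi)$.

So assume that $s\ge r_3+1$. Then she is ticking throughout the surveyor's visits to $a_i$ and $b_i$. A ruler therefore pays exactly $I_i(\pi)$ in these vertices. The schedule of a runner is shifted from the ideal one by some $d$ with $|d|<1.1$. The shift shortens her overlap with each half of the surveyor's probe by at most $|d|$, which saves at most $6|d|$. It also makes her overlap with her anchor for at least $\min(|d|,p_i)\ge|d|/2$ time units, which costs at least $10|d|$. Thus $\cost_i(P)\ge I_i(\pi)$ in both cases.

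Equality requires ideal tick times and no overlap of positive length with the surveyor in $w$. The surveyor is in $w$ during $[r_3+1,t]$, so $s\ge t$. If $y>0$ and $s<t+8$, then the parking interval contains the pulse, which is impossible.
\end{proof}

Next we show that, once they do so, the surveyor can improve.

\begin{lemma}\label{lem:improve}
There is a measurable map $\varphi$ on the strategies of the surveyor with the following property. If both rulers and both runners are clear of $\pi$, then the surveyor pays strictly less with $\varphi(\pi)$ than with $\pi$.
\end{lemma}

\begin{proof}
Let $c(\pi)$ be the cost of $\pi$ against ideal behavior. Thus $c(\pi)=y+3(o_1+o_2+o_3)$, where $o_l$ is the time that the surveyor spends together with the probed player in the $l$-th probe. Let $d_l$ be the distance from $r_l$ to the nearest ideal tick of this player. By the definitions of ticks and probes, $o_l=d_l$ if $d_l\le1/2$, and $o_l\ge1/2$ otherwise.

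Assume that the four players are clear of $\pi$. Then $\pi$ costs at least $c(\pi)$. Call a strategy $\pi'$, with parameters $y'$ and $t'$, \emph{safe} if $t'=t$, or if $y>0$ and $t'=t+8$. The four players behave ideally until $t'$, and the pulse of $\pi'$ costs at most $y'$. So a safe strategy costs at most $c(\pi')+y'$, and it suffices to find one with $c(\pi')+y'<c(\pi)$.

\smallskip\noindent\emph{Standard strategies.}
For a level $j$, put $q_j=\max(N_j,3)$ and $T_j=\alpha_j(q_j)$. For every $m$ there is an $n$ with $2\le n<q_j$ and
\[
nS_j\equiv S_{j-2}-mS_{j-1}\pmod 1.
\]
Indeed, for $j=0$ we take $n=2$. For $j\ge3$ there is a solution with $0\le n<N_j$, because $S_j$ has reduced denominator $N_j$. It is neither $0$ nor $1$, because the reduced denominator of the right side is neither $1$ nor $N_j$.

Suppose that $m\le2N_{j+3}$, that $t'\ge64$ is a multiple of $4$, and that
\begin{equation}\label{eq:fit}
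T_j+4\le\beta_j(m)\le t'-40.
\end{equation}
Let $\sigma_j(m,t')$ be the strategy that chooses the team of level $j$, the time $t'$, and
\[
y'=4q_j\varepsilon_{j+6},\qquad r'_1=\alpha_j(n),\qquad r'_2=T_j,\qquad r'_3=\beta_j(m)-4g_j(m,n).
\]
The required congruences hold by \eqref{eq:alpha} and \eqref{eq:beta}. The required inequalities hold by $2\le n<q_j$, \eqref{eq:scales}, and \eqref{eq:fit}. Only the third probe misses its tick, so by \eqref{eq:scales},
\begin{equation}\label{eq:upper}
c(\sigma_j(m,t'))+y'=2y'+12g_j(m,n)<F_j(m)+\varepsilon_{j+5}.
\end{equation}

Now let $j$ be the level with $T_j+48\le t<T_{j+3}+48$. It exists because $T_0<16$ and $t\ge64$. We have $t<5N_{j+3}$, so every ideal tick up to time $t$ has index at most $2N_{j+3}$.

\smallskip\noindent\emph{Case 1: $c(\pi)\ge1/N_{j+3}$.}
Let $m$ be the largest index with $\beta_j(m)\le t-40$. Then $\beta_j(m)>t-44\ge T_j+4$, so $\varphi(\pi)=\sigma_j(m,t)$ is defined and safe. By \eqref{eq:upper} and \eqref{eq:scales}, it costs less than $13\varepsilon_{j+4}<1/N_{j+3}\le c(\pi)$.

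\smallskip\noindent\emph{Case 2: $c(\pi)<1/N_{j+3}$.}
Let $h\in\{j,j+3\}$ be the level whose team $\pi$ chooses. Then $c(\pi)<1/N_h\le1$, so $d_l=o_l<1/(3N_h)$ for each $l$. Let $n$, $n'$, and $m$ be the indices of the ticks nearest to $r_1$, $r_2$, and $r_3$. These indices, and also $m+1$, are at most $2N_{j+3}\le2N_{h+3}$. Write $\|\cdot\|$ for the distance to the nearest integer. The congruences $r_2\equiv y$ and $r_3\equiv r_1$ give
\begin{align*}
y+d_2&\ge4\,\|n'S_h+n'\varepsilon_{h+6}\|,\\
d_1+d_3&\ge4\,\|(S_{h-2}-mS_{h-1}-nS_h)+g_h(m,n)\|.
\end{align*}
Both left sides are less than $1/N_h$. On each right side, the first summand is a multiple of $1/N_h$, and the second lies in $(0,1/(2N_h))$ by \eqref{eq:scales}. Hence both first summands are integers. The second inequality now yields
\begin{equation}\label{eq:lower}
c(\pi)\ge12g_h(m,n)>F_h(m)-\varepsilon_{h+5}.
\end{equation}
Moreover, $n'\ge q_h$. For $h\ge3$ this holds because $n'S_h$ is an integer, and for $h=0$ because $r_2\ge10$. As $r_3\ge r_2+3$, we get $\beta_h(m)>T_h+2$.

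\smallskip\noindent\emph{Case 2a: $y>0$.}
The surveyor waits for one more tick. We have $T_h+4\le\beta_h(m+1)\le r_3+5\le(t+8)-40$, so $\varphi(\pi)=\sigma_h(m+1,t+8)$ is defined and safe. By \eqref{eq:upper} it costs less than $F_h(m)-11\varepsilon_{h+5}$, which by \eqref{eq:lower} is less than $c(\pi)$.

\smallskip\noindent\emph{Case 2b: $y=0$.}
The surveyor corrects her second probe. Here $r_2\in4\Z$ and $n'S_h\in\Z$, so $\alpha_h(n')=r_2+y'$, where $y'=4n'\varepsilon_{h+6}>0$. Let $\varphi(\pi)$ be obtained from $\pi$ by replacing $y$ with $y'$ and $r_2$ with $r_2+y'$. The toll rises by $y'$, and the cost of the second probe falls by $3y'$. Thus $c(\varphi(\pi))+y'=c(\pi)-y'$, and $t$ is unchanged.

It remains to check that $\varphi(\pi)$ is a strategy, that is, that $r_3\ge r_2+y'+3$. Let $z=\beta_h(m)-4(\varepsilon_{h+4}-m\varepsilon_{h+5})$. By \eqref{eq:beta}, we have $z\equiv4(S_{h-2}-mS_{h-1})\pmod4$, so $z$ is a multiple of $1/N_h$. It differs from $r_2+3$: for $h=0$ it is a multiple of $4$, and for $h\ge3$ its reduced denominator is divisible by $3$. Also, $|r_3-z|\le d_3+4\varepsilon_{h+4}<1/(2N_h)$. Since $r_3\ge r_2+3$, it follows that $z\ge r_2+3+1/N_h$. Hence $r_3>r_2+3+1/(2N_h)>r_2+3+y'$.

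\smallskip
In every case $\varphi(\pi)$ depends only on $\pi$. Its parameters are given by countably many Borel cases and are continuous in each of them, so $\varphi$ is measurable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
Take the game of Lemma~\ref{lem:network} with any of the pace vectors above, and suppose that it has a correlated equilibrium. All costs are uniformly bounded, since the players pay only during the toll, the probes, and the parking intervals.

Let Player~$i$ be a ruler or a runner. Whatever her strategy is, she may replace it by parking after $M$ ideal ticks. As $M\to\infty$, her cost then tends to $I_i(\pi)$ in every profile, where $\pi$ is the strategy of the surveyor. The equilibrium condition and bounded convergence give $\mathbb E[\cost_i]\le\mathbb E[I_i(\pi)]$. By Lemma~\ref{lem:clear}, she is almost surely clear of $\pi$.

This holds for both rulers and both runners. By Lemma~\ref{lem:improve}, applying $\varphi$ almost surely lowers the cost of the surveyor. It therefore lowers her expected cost, a contradiction.
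\end{proof}

\section{Discussion and Future Work}

The existence of equilibria in general TNGs depends on the arithmetic of the clocks. An exact potential, closed guards, and the existence of best responses do not suffice, even when the drift is constant and arbitrarily small. In sporadic games the arithmetic plays no role. In the game of Theorem~\ref{thm:none}, only the rulers and the runners violate Definition~\ref{def:sporadic}, and they do so merely by alternating between two vertices at a fixed frequency.

Several questions remain open. Our construction needs vertices in which a lone player can tick at no cost, so it does not settle non-sporadic cost-sharing games, or congestion games in which every priced vertex has $\ell_v(1)>0$. Its paces are exceptionally well approximable, and we do not know whether every TNG has an NE for almost all pace vectors, or for all algebraic ones. Finally, we have not tried to minimize the number of players. Khintchine's singular systems have no irrational analogue in dimension one, which suggests asking whether every TNG with only two distinct paces has an NE.

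\end{document}
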